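\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,caption}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Coupled Fixed (or Best Proximity) Points: Necessary and Sufficient Conditions and the Exact Error of the Successive Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhabarova, Kabaivanov, Ruseva and Zlatanov proved that a contractive pair of response functions in a uniformly convex Banach space has a unique coupled best proximity point, which attracts the successive iterations. They stated error estimates for moduli of convexity of power type. We find the exact hypothesis behind each of these conclusions. Existence holds precisely in reflexive spaces, existence with uniqueness precisely in reflexive strictly convex spaces, and norm convergence precisely when the Kadec--Klee property is added. In metric spaces we characterize the pairs of sets on which all such contractions with closed domains have coupled fixed points. The positive results cover nonlinear contractions and quasi-contractions and need no continuity. We obtain error estimates without any power type assumption, and we compute the worst case error after $n\geq 2$ steps exactly, in every Banach space and for all contraction constants. The results are applied to markets with any number of players.
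\end{abstract}

\begin{keyword}
coupled fixed points \sep coupled best proximity points \sep error estimates \sep reflexivity \sep oligopoly equilibrium
\MSC[2020] 41A25 \sep 47H10 \sep 54H25 \sep 46B20
\end{keyword}

\end{frontmatter}

\section{Introduction}

Banach's principle provides a fixed point of a contraction, an iteration that finds it, and a bound for the error after $n$ steps. It is sharp in two ways: the bound is attained, and completeness is necessary if the contractions of all closed subsets are to have fixed points \cite{Hu}. For maps acting between two sets at a positive distance one looks for best proximity points instead. Eldred and Veeramani \cite{EV} proved the corresponding principle in uniformly convex Banach spaces.

Maps of two variables lead to coupled fixed points \cite{GL} and coupled best proximity points \cite{SK}. Dzhabarova, Kabaivanov, Ruseva and Zlatanov \cite{DKRZ} adapted these notions to the response functions of a duopoly. Their main result, Theorem A below, gives a unique equilibrium and the convergence of the iterations, again for convex sets in a uniformly convex space.

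Several substitutes for uniform convexity are known. On the side of the sets there are the properties UC \cite{SKV}, WUC \cite{EF} and BUC \cite{ZZ}, and the cyclically complete semi-sharp proximinal pairs of Kosuru and Veeramani \cite{KV}. On the side of the space, Esp\'inola and Fern\'andez-Le\'on \cite{EF} treated cyclic contractions in reflexive strictly convex spaces with the Kadec--Klee property. In general reflexive spaces, best proximity points of cyclic contractions were obtained under weak continuity or a proximal property \cite{AS} (see also \cite{RDS}), and for bounded convex pairs \cite{FA}. Orbital conditions appear in \cite{DEK}, and sufficient conditions for coupled points in \cite{AIZ}. These results do not tell which hypotheses are necessary.

The error estimates in \cite{Z,IZ,DKRZ} come from summing a geometric series, and so require a modulus of convexity of power type. Zlatanov \cite[Section 5]{Z} asked whether estimates exist without this assumption, and whether they exist for Kannan type maps and for $\varphi$--contractions.

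We make Theorem A sharp in the same two ways as Banach's principle. Theorem \ref{th:pair} gives a necessary and sufficient condition on the pair of sets in an arbitrary metric space. It shows that the condition of \cite{KV} suffices for a much larger class of maps and cannot be weakened. Theorems \ref{th:positive} and \ref{th:spaces} identify the Banach spaces in which each conclusion holds. Theorem \ref{th:error} answers the two questions above, and Theorem \ref{th:exact} shows that its a priori estimate equals the worst case error. Thus uniform convexity is exactly what a uniform error bound requires. By Theorem \ref{th:slow}, the convergence may be arbitrarily slow when there is no equivalent uniformly convex norm. To our knowledge the characterizations and the exact error are new even for a single noncyclic contraction. The last section applies the results to oligopoly markets.

\section{Preliminaries}

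Throughout, $A_x$ and $A_y$ are nonempty subsets of a metric space $(X,\rho)$, and $d={\rm dist}(A_x,A_y)$. We consider a nonempty set $D\subseteq A_x\times A_y$ and maps $F:D\to A_x$, $f:D\to A_y$ such that $T=(F,f)$ maps $D$ into $D$. The iterated sequence of $p_0\in D$ is $p_n=(x_n,y_n)=T^np_0$, and the orbit of $p$ is $O(p)=\{T^np:n\geq0\}$. The product $X\times X$ carries the maximum metric (or norm), denoted by the same symbol as that of $X$.

For $p=(x,y)$ and $p'=(u,v)$ in $A_x\times A_y$, and for $E\subseteq A_x\times A_y$, put
$$
W(p,p')=\max\{\rho(x,v),\rho(u,y)\}-d,\qquad \Delta(E)=\sup\{W(p,p'):p,p'\in E\}.
$$
The function $W$ is symmetric and non-negative, and $W(p,p)$ may be positive. A related semimetric is used in \cite{EF}. The triangle inequality gives
\begin{equation}\label{eq:W}
W(p,p'')\leq\rho(p,p')+W(p',p''),\qquad \rho(p,p')\leq W(p,p')+W(p,p)+2d.
\end{equation}
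Hence $E$ is bounded if and only if $\Delta(E)<\infty$.

\begin{definition}[\cite{DKRZ}]
A point $p=(\xi,\eta)\in D$ is a coupled fixed point of $(F,f)$ if $Tp=p$. It is a coupled best proximity point if $\rho(\eta,F(p))=\rho(\xi,f(p))=d$, that is, if $W(p,Tp)=0$. The pair $(F,f)$ is a contraction of type two if there are $\alpha,\beta\geq0$ with $k=\alpha+\beta<1$ such that
\begin{equation}\label{eq:two}
\rho(F(x,y),f(u,v))-d\leq\alpha(\rho(x,v)-d)+\beta(\rho(u,y)-d)\quad\mbox{for all }(x,y),(u,v)\in D.
\end{equation}
\end{definition}

An \emph{admissible system} in a Banach space consists of closed convex sets $A_x$, $A_y$, $D$ and a contraction of type two on $D$.

\begin{theoremA}[{\cite[Theorem 2]{DKRZ}}]
In a uniformly convex Banach space every admissible system has exactly one coupled best proximity point $(\xi,\eta)$. It is a coupled fixed point, $\|\xi-\eta\|=d$, and all iterated sequences converge to it.
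\end{theoremA}

Our positive results hold for the following wider class. In ordinary fixed point theory, conditions on the diameters of orbits go back to \'Ciri\'c \cite{C} and Walter \cite{Wa}, and the functions $\varphi$ to Matkowski \cite{Ma}.

\begin{definition}
Let $\varphi:[0,\infty)\to[0,\infty)$ be non-decreasing, with iterates $\varphi^n(t)\to0$ for every $t$. We call $(F,f)$ an orbital contraction if all orbits are bounded and
$W(Tp,Tp')\leq\varphi\big(\Delta(O(p)\cup O(p'))\big)$ for all $p,p'\in D$.
\end{definition}

The letter $\varphi$ always denotes such a function. Monotonicity forces $\varphi(t)\leq t$, and in particular $\varphi(0)=0$.

\begin{definition}
A sequence $(u_n,v_n)$ in $A_x\times A_y$ is cyclically Cauchy if $\rho(u_n,v_m)\to d$ as $\min\{n,m\}\to\infty$. The pair $(A_x,A_y)$ has property CC if every such sequence converges in $A_x\times A_y$. The pair is semi-sharp if each point of either set is at distance $d$ from at most one point of the other.
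\end{definition}

Property CC implies semi-sharpness: if $\rho(u,v)=\rho(u',v)=d$, then the sequence alternating between $(u,v)$ and $(u',v)$ is cyclically Cauchy, and similarly with the sets interchanged. By \cite[Theorem 2.12]{KV}, the pairs with property CC are the cyclically complete semi-sharp proximinal pairs of that paper. For a semi-sharp pair,
\begin{equation}\label{eq:sharp}
W(p,p')=W(p'',p')=0\quad\mbox{implies}\quad p=p''.
\end{equation}

Banach spaces are real and nonzero, with unit ball $B_X$ and unit sphere $S_X$. The space has the Kadec--Klee property if weak and norm convergence of sequences coincide on $S_X$. A reflexive strictly convex space with this property is called an \emph{E--space} \cite{FG}. The modulus of convexity is
$$
\delta(\varepsilon)=\inf\{1-\|u+v\|/2:\ u,v\in B_X,\ \|u-v\|\geq\varepsilon\},\qquad 0<\varepsilon\leq2.
$$
The space is uniformly convex if $\delta>0$, and $\delta$ is of power type $q\geq1$ if $\delta(\varepsilon)\geq C\varepsilon^q$ for some $C>0$. Uniformly convex spaces are E--spaces.

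The error will be measured by a modulus built from supporting functionals. Moduli of this kind are classical, see \cite{By}.

\begin{definition}
Let $\Pi=\{(e,e^*)\in S_X\times S_{X^*}:e^*(e)=1\}$. For $d,s\geq0$ put
$$
\omega_{e,e^*}(d,s)=\sup\{\|z-de\|:\ e^*(z)\geq d,\ \|z\|\leq d+s\},\qquad
\Omega_X(d,s)=\sup_{(e,e^*)\in\Pi}\omega_{e,e^*}(d,s).
$$
\end{definition}

Both functions are non-decreasing in $s$, and both equal $s$ if $d=0$ or $X=\mathbb R$. In a Hilbert space $H$ of dimension at least two, the identity $\|z-de\|^2=\|z\|^2-2d\langle z,e\rangle+d^2$ gives
\begin{equation}\label{eq:hilbert}
\Omega_H(d,s)=\sqrt{s^2+2ds}.
\end{equation}

\begin{lemma}\label{lem:moduli}
\begin{enumerate}[\normalfont (a)]
\item Let $\delta(\varepsilon)\geq C\varepsilon^q$, and let $K$ be a convex set on which $\|\cdot\|\geq d$. Any two points of $K$ of norm at most $d+s$ are at distance at most
$\theta(s)=(d+s)^{1-1/q}(s/C)^{1/q}$. In particular $\Omega_X(d,s)\leq\theta(s)$.
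\item $X$ is uniformly convex if and only if $\Omega_X(1,s)\to0$ as $s\to0$. Its modulus is of power type $q$ if and only if $\Omega_X(1,s)=O(s^{1/q})$ as $s\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s>0$, and let $z\neq z'$ be points of $K$ of norm at most $d+s$. Their midpoint has norm at least $d$, so in any space $\delta(\|z-z'\|/(d+s))\leq s/(d+s)$. This proves (a), the case $s=0$ following by a limit. Applied to $K=\{e^*\geq1\}$, it also proves both ``only if'' parts of (b).

Conversely, let $0<s\leq1$ and $\delta(\varepsilon)<s/2$. Take $u,v\in B_X$ with $\|u-v\|\geq\varepsilon$ and $\mu=\|u+v\|/2>1-s/2\geq1/(1+s)$. Put $e=(u+v)/(2\mu)$ and choose $e^*$ with $(e,e^*)\in\Pi$. We may assume $e^*(u)\geq\mu$. The point $z=u/\mu$ then shows that $\Omega_X(1,s)\geq\|z-e\|\geq\varepsilon/2$. Thus $\Omega_X(1,s)<\varepsilon/2$ implies $\delta(\varepsilon)\geq s/2$, which gives the first ``if'' part. If $\Omega_X(1,s)\leq Ms^{1/q}$ on $(0,1]$ with $M\geq1$, take $s=(\varepsilon/(4M))^q$ to get the second.
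\end{proof}

We also use two classical theorems. By James' theorem \cite{J}, every non-reflexive Banach space carries a continuous linear functional that does not attain its norm. By Ramsey's theorem \cite{R}, if the four-element subsets of $\mathbb N$ are given finitely many colours, then some infinite set has all its four-element subsets of one colour.

\section{Main Results}

\subsection{Coupled fixed points}

\begin{lemma}\label{lem:classes}
The pair $(F,f)$ is an orbital contraction if one of the following holds for all $p,p'\in D$:
\begin{align}
W(Tp,Tp')&\leq\varphi(W(p,p')),\label{eq:M}\\
W(Tp,Tp')&\leq k\,\Delta(\{p,p',Tp,Tp'\}),\quad\mbox{where }0\leq k<1.\label{eq:Q}
\end{align}
Under \eqref{eq:Q} we have $\Delta(O(p_0))\leq2\rho(p_0,p_1)/(1-k)$. A contraction of type two satisfies \eqref{eq:M} with $\varphi(t)=kt$.
\end{lemma}

\begin{proof}
For the last claim apply \eqref{eq:two} to $(p,p')$ and to $(p',p)$. For the rest we only have to bound the orbits.

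Assume \eqref{eq:M}. Put $R=2d+3$ and choose $N\geq1$ with $\varphi^N(R)\leq1$. Iterating \eqref{eq:M}, we find $j_0$ such that $W(p_j,p_j)\leq1$ and $W(p_j,p_{j+N})\leq1$ for $j\geq j_0$. For these $j$ we have $\rho(p_j,p_{j+N})\leq2d+2$ by \eqref{eq:W}. If $W(p_j,p_{j+iN})\leq R$, then
$$
W(p_j,p_{j+(i+1)N})\leq\rho(p_j,p_{j+N})+W(p_{j+N},p_{j+(i+1)N})\leq2d+2+\varphi^N(R)\leq R.
$$
By induction $W(p_j,p_{j+iN})\leq R$ for all $i\geq0$. By \eqref{eq:W}, every $p_n$ is within $4d+4$ of one of $p_0,\dots,p_{j_0+N-1}$.

Assume \eqref{eq:Q}, and let $E=\{p_0,\dots,p_n\}$, $n\geq1$. For $1\leq i,j\leq n$ we have $W(p_i,p_j)\leq k\Delta(E)$. Replacing $p_0$ by $p_1$ in one argument changes $W$ by at most $\rho(p_0,p_1)$. Hence $\Delta(E)\leq k\Delta(E)+2\rho(p_0,p_1)$, and the bound follows.
\end{proof}

Maps of one variable are included. A noncyclic map $S$ of $A_x\cup A_y$ corresponds to $T(x,y)=(Sx,Sy)$, and a cyclic one to $T(x,y)=(Sy,Sx)$. In the cyclic case $W(p,Tp)=\max\{\rho(x,Sx),\rho(y,Sy)\}-d$. Therefore \eqref{eq:Q} covers the maps of \cite{SKV} and the weak cyclic Kannan contractions of \cite{Pe}.

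The next lemma takes the place of continuity of $T$, whether metric or weak.

\begin{lemma}\label{lem:key}
Let $(F,f)$ be an orbital contraction.
\begin{enumerate}[\normalfont (a)]
\item If $E\subseteq D$ is nonempty and bounded and $T(E)\subseteq E$, then $\Delta(T^n(E))\leq\varphi^n(\Delta(E))$. Hence iterated sequences are cyclically Cauchy, and $\Delta(E)=0$ if $T(E)=E$.
\item Suppose that $z\in D$ and an iterated sequence $\{p_n\}$ satisfy
\begin{equation}\label{eq:adh}
W(z,p')\leq\limsup_{m\to\infty}W(p_m,p')\quad\mbox{for all }p'\in D.
\end{equation}
Then $\Delta(O(z))=0$ and $W(p_n,z)\leq\varphi^n(\Delta(O(p_0)))$ for all $n$.
\item If in addition $(A_x,A_y)$ is semi-sharp, then $z$ is the unique coupled fixed point. Under \eqref{eq:M} it is also the unique coupled best proximity point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $E$ contains the orbits of its points, so $\Delta(T(E))\leq\varphi(\Delta(E))$. Now iterate.

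(b) Let $E\subseteq D$ contain $O(p_n)$ for some $n$. By \eqref{eq:adh}, $W(z,p')\leq\Delta(E)$ for $p'\in E$. Using \eqref{eq:adh} once more, with $p'=z$, we get $W(z,z)\leq\Delta(E)$. Thus
\begin{equation}\label{eq:add}
\Delta(E\cup\{z\})=\Delta(E).
\end{equation}
The sets $E_n=O(p_n)\cup O(z)$ are bounded and invariant, and $E_{n+1}=T(E_n)\cup\{z\}$. By \eqref{eq:add} and (a),
$$
\Delta(E_{n+1})=\Delta(T(E_n))\leq\varphi(\Delta(E_n)).
$$
Therefore $\Delta(O(z))\leq\varphi^n(\Delta(E_0))\to0$. The estimate follows from (a) and \eqref{eq:add} with $E=O(p_n)$.

(c) Since $W(Tz,z)=W(z,z)=0$, \eqref{eq:sharp} gives $Tz=z$. If $T^2p=p$, then $T$ maps $\{p,Tp,z\}$ onto itself. So $W(p,z)=0$ by (a), and $p=z$ by \eqref{eq:sharp}. In particular there is no other fixed point. Finally, let \eqref{eq:M} hold and $W(p,Tp)=0$. Then $W(T^2p,Tp)=0$, so $T^2p=p$ by \eqref{eq:sharp}, and again $p=z$.
\end{proof}

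For the converse we must build a contraction from an arbitrary cyclically Cauchy sequence. The numbers $\rho(u_n,v_m)-d$ may vanish and satisfy no triangle inequality, so we use a combinatorial argument.

\begin{lemma}\label{lem:ramsey}
Let $\alpha>0$, and let $g:\mathbb N^2\to[0,\infty)$ satisfy $g(n,m)\to0$ as $\min\{n,m\}\to\infty$. There are $n_1<n_2<\cdots$ such that
$g(n_{a+1},n_{b+1})\leq\alpha\,g(n_a,n_b)$ for all $a,b$.
\end{lemma}

\begin{proof}
For $i<j<l<m$ consider the inequalities
$$
{\rm(R1)}\ \ g(j,j)\leq\alpha g(i,i),\qquad
{\rm(R2)}\ \ g(j,l)\leq\alpha g(i,j),\qquad
{\rm(R3)}\ \ g(j,m)\leq\alpha g(i,l),
$$
and the two obtained from (R2) and (R3) by interchanging the arguments of $g$. Colour $\{i,j,l,m\}$ by the list of those that hold. By Ramsey's theorem there is an infinite set $H$ on which each of the five either always holds or always fails. From now on all indices lie in $H$.

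Suppose that (R1) always fails. Letting $j\to\infty$ gives $g(i,i)=0$ for every $i$. But then (R1) holds, a contradiction.

Put $h(j)=\limsup_{m\to\infty}g(j,m)$, so that $h(j)\to0$. If (R2) always fails, then $h(j)\geq\alpha g(i,j)$ for $i<j$, and $j\to\infty$ gives $h(i)=0$. If (R3) always fails, then $h(j)\geq\alpha g(i,l)$ for $i<j<l$, and $l\to\infty$ followed by $j\to\infty$ gives $h(i)=0$. In either case $h=0$ on $H$. The same lower bounds for $h(j)$ now show that $g(i,l)=0$ whenever $i<l$ are not consecutive in $H$. If $j$ and $l$ are not consecutive, the left sides of (R2) and (R3) thus vanish, a contradiction. The interchanged inequalities are handled in the same way.

So all five hold on $H=\{n_1<n_2<\cdots\}$. The cases $b=a$, $b=a+1$ and $b>a+1$ of the lemma are (R1), (R2) and (R3). The cases $b<a$ are the interchanged ones.
\end{proof}

\begin{theorem}\label{th:pair}
Let $A_x$, $A_y$ be nonempty subsets of a metric space and let $\alpha\in(0,1)$. The following are equivalent.
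\begin{enumerate}[\normalfont (I)]
\item The pair $(A_x,A_y)$ has property CC.
\item For every nonempty $D$ closed in $A_x\times A_y$, every orbital contraction on $D$ has a unique coupled fixed point $(\xi,\eta)$. Moreover $\rho(\xi,\eta)=d$, and all iterated sequences converge to $(\xi,\eta)$.
\item For every such $D$, every contraction of type two on $D$ with constants $\alpha$ and $\beta=0$ has a coupled fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
(I)$\Rightarrow$(II). An iterated sequence is cyclically Cauchy, so it converges to some $z\in D$. The limit satisfies \eqref{eq:adh}, and Lemma \ref{lem:key} gives all the claims.

(II)$\Rightarrow$(III) follows from Lemma \ref{lem:classes}.

(III)$\Rightarrow$(I). Let $(u_n,v_n)$ be a cyclically Cauchy sequence that does not converge in $A_x\times A_y$. Suppose first that each of its subsequences has a cluster point in $A_x\times A_y$. Then there are two different cluster points $z,z'$, and $\Delta(\{z,z'\})=0$. The map that interchanges them satisfies \eqref{eq:two} on $D=\{z,z'\}$ and has no fixed point (compare \cite[Proposition 3.6]{KV}).

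Otherwise we may pass to a subsequence with distinct terms and no cluster point in $A_x\times A_y$. Apply Lemma \ref{lem:ramsey} to $g(n,m)=\rho(u_n,v_m)-d$. The set $D=\{(u_{n_a},v_{n_a}):a\geq1\}$ is closed in $A_x\times A_y$. The shift $T(u_{n_a},v_{n_a})=(u_{n_{a+1}},v_{n_{a+1}})$ satisfies \eqref{eq:two} with $\beta=0$ and has no fixed point.
\end{proof}

For $A_x=A_y$ property CC is completeness, so Theorem \ref{th:pair} is the analogue for pairs of sets of Hu's theorem \cite{Hu}.

\subsection{Coupled best proximity points}

\begin{theorem}\label{th:positive}
Let $X$ be a Banach space and let $(F,f)$ be an orbital contraction on $D$.
\begin{enumerate}[\normalfont (I)]
\item Let $X$ be reflexive and $D$ weakly closed in $X\times X$. Then every iterated sequence has a weakly convergent subsequence. The limit $(\xi,\eta)$ of any such subsequence is a coupled best proximity point, and $\|\xi-\eta\|=d$.
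\item If, in addition, $X$ is strictly convex and $A_x$, $A_y$ are convex, then there is a unique coupled fixed point, and all iterated sequences converge weakly to it.
\item Let $X$ be an E--space, $A_x$, $A_y$ closed and convex, and $D$ norm closed. Then there is a unique coupled fixed point, and all iterated sequences converge to it in norm.
\end{enumerate}
Under \eqref{eq:M}, the point in {\rm(II)} and {\rm(III)} is also the unique coupled best proximity point.
\end{theorem}

\begin{proof}
(I) The sequence is bounded, so it has weakly convergent subsequences. Let $z\in D$ be the limit of one of them. The formula for $W(\cdot,p')$ defines a continuous convex, hence weakly lower semicontinuous, function on $X\times X$. Thus \eqref{eq:adh} holds, and Lemma \ref{lem:key}(b) gives $W(z,Tz)=W(z,z)=0$.

(II) The pair is semi-sharp. Indeed, if two different points of one set were at distance $d$ from a point of the other, their midpoint would be at a smaller distance. By Lemma \ref{lem:key}(c), every weak subsequential limit is the unique coupled fixed point. By reflexivity the whole sequence converges weakly.

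(III) By Theorem \ref{th:pair} it suffices to check property CC. We use the standard argument from \cite{FG}. The closed convex set $K=\overline{A_x-A_y}$ has a unique point $h$ of least norm $d$. If $z_n\in K$ and $\|z_n\|\to d$, then every weak subsequential limit of $z_n$ equals $h$. So $z_n\to h$ weakly, and in norm by the Kadec--Klee property. For a cyclically Cauchy sequence this gives $u_n-v_m\to h$ as $\min\{n,m\}\to\infty$. Hence $u_n-u_m=(u_n-v_n)-(u_m-v_n)\to0$. Thus $u_n$ converges in $A_x$, and $v_n=u_n-(u_n-v_n)$ converges in $A_y$.

The last assertion is part of Lemma \ref{lem:key}(c).
\end{proof}

We now show that none of the hypotheses on $X$ can be relaxed, even for bounded sets and $D=A_x\times A_y$. From here on, admissible systems have fixed constants $\alpha,\beta\geq0$ with $0<k=\alpha+\beta<1$, and we put $c=\max\{\alpha,\beta\}/2$.

\begin{lemma}\label{lem:model}
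Let $e^*\in S_{X^*}$, $\ell(x)=e^*(x)-1$ and $K=\{x\in X:\|x\|\leq1+2\ell(x),\ \ell(x)\leq1\}$. Then $(0,1]\subseteq\ell(K)\subseteq[0,1]$. Let $S:K\to K$ be any map with $\ell(Sx)\leq c\,\ell(x)$. Then there is an admissible system with $A_x=K$, $A_y=-K$, $D=A_x\times A_y$ and $d=2$, such that $T(x,-x)=(Sx,-Sx)$ and every coupled fixed point $(\xi,\eta)$ satisfies $S^2\xi=\xi$.
\end{lemma}

\begin{proof}
The set $K$ is closed, convex and bounded. On it $1+\ell(x)\leq\|x\|\leq1+2\ell(x)$, so $\ell\geq0$. For $t\in(0,1]$ the hyperplane $\{\ell=t\}$ is at distance $1+t<1+2t$ from the origin, so it meets $K$. For $x,x'\in K$,
\begin{equation}\label{eq:model}
\ell(x)+\ell(x')\leq\|x+x'\|-2\leq2(\ell(x)+\ell(x')).
\end{equation}
Hence $d=2$ and $\|Sx+Sx'\|-2\leq2c(\|x+x'\|-2)$. It remains to put $T(x,y)=(Sx,-S(-y))$ if $\alpha\geq\beta$, and $T(x,y)=(S(-y),-Sx)$ otherwise.
\end{proof}

\begin{theorem}\label{th:spaces}
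Let $X$ be a Banach space.
\begin{enumerate}[\normalfont (I)]
\item Every admissible system in $X$ has a coupled best proximity point if and only if $X$ is reflexive.
\item Each of the following holds for all admissible systems in $X$ if and only if $X$ is reflexive and strictly convex: there is exactly one coupled best proximity point; there is a coupled fixed point; all iterated sequences converge weakly.
\item All iterated sequences of all admissible systems in $X$ converge in norm if and only if $X$ is an E--space.
\end{enumerate}
\end{theorem}

\begin{proof}
Closed convex sets are weakly closed, so sufficiency follows from Theorem \ref{th:positive}. For necessity we apply Lemma \ref{lem:model} three times.

Let $X$ be non-reflexive. Choose $e^*\in S_{X^*}$ that does not attain its norm. On $K$ we have $1+\ell(x)<\|x\|\leq1+2\ell(x)$, so $\ell>0$. Choose $Sx\in K$ with $\ell(Sx)=c\,\ell(x)$. By \eqref{eq:model} the distance $d$ is not attained, so there is no coupled best proximity point. There is no coupled fixed point, since $S^2$ has no fixed point. A weak limit of $S^nx$ would be a point of $K$ with $\ell=0$. Thus every property in the theorem fails.

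Let $X$ fail to be strictly convex. Then $S_X$ contains a nondegenerate segment, and a functional $e^*\in S_{X^*}$ norming its midpoint equals $1$ on it. Take three different points $z_1,z_2,z_3$ of the segment. They lie in $K$, and $\ell(z_i)=0$. Let $S$ permute them cyclically and send all other points to $z_1$. Each $(z_i,-z_i)$ is a coupled best proximity point whose iterated sequence has period three, and $S^2$ has no fixed point. Thus every property in (II) and (III) fails.

Finally, let $X$ be strictly convex without the Kadec--Klee property. Take $u_n,e\in S_X$ with $u_n\to e$ weakly and $\inf_n\|u_n-e\|>0$, and let $(e,e^*)\in\Pi$. Then $\mu_n=e^*(u_n)\to1$, and $\mu_n<1$ by strict convexity. For large $n$ the points $z_n=u_n/(2\mu_n-1)$ satisfy
$$
\ell(z_n)=\frac{1-\mu_n}{2\mu_n-1}\in(0,1],\qquad\|z_n\|=1+2\ell(z_n),
$$
so they lie in $K$. Pass to a subsequence with $\ell(z_{n+1})\leq c\,\ell(z_n)$. Put $Sz_n=z_{n+1}$, and $Sx=e$ at all other points. The iterated sequence $(z_n,-z_n)$ converges weakly to $(e,-e)$, but not in norm.
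\end{proof}

\subsection{Error estimates}

We first estimate $W(p_n,p^*)$ and then apply the modulus only once. In this way no series has to be summed.

\begin{theorem}\label{th:error}
Let $A_x$, $A_y$ be convex subsets of a Banach space $X$, and let $p^*=(\xi,\eta)$ be a coupled fixed point of an orbital contraction $(F,f)$. There is $(e,e^*)\in\Pi$ with $\xi-\eta=de$ such that the function $\omega(s)=\omega_{e,e^*}(d,s)\leq\Omega_X(d,s)$ has the following properties.
\begin{enumerate}[\normalfont (i)]
\item If $p_n\to p^*$ weakly, then $\|p_n-p^*\|\leq\omega\big(\varphi^n(\Delta(O(p_0)))\big)$. Under \eqref{eq:Q} this gives
$\|p_n-p^*\|\leq\omega\big(\frac{2k^n}{1-k}\|p_1-p_0\|\big)$.
\item For a contraction of type two and any $p_0\in D$, the a priori and a posteriori estimates
$$
\|p_n-p^*\|\leq\omega\left(\frac{k^n}{1-k}\|p_1-p_0\|\right),\qquad
\|p_n-p^*\|\leq\omega\left(\frac{k}{1-k}\|p_n-p_{n-1}\|\right)
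$$
hold for $n\geq1$.
\item For a contraction of type two, let $U_m=\max\{W(p_m,p_m),W(p_m,p_{m+1})\}$. If $\delta(\varepsilon)\geq C\varepsilon^q$ and $\theta$ is as in Lemma \ref{lem:moduli}, then also
$$
\|p_n-p^*\|\leq\frac{\theta(k^{n-m}U_m)}{1-k^{1/q}},\qquad0\leq m\leq n.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:key}(a) with $E=\{p^*\}$ gives $\|\xi-\eta\|=d$. We choose $(e,e^*)$ so that
\begin{equation}\label{eq:once}
\|p-p^*\|\leq\omega(W(p,p^*))\quad\mbox{for all }p=(x,y)\in A_x\times A_y.
\end{equation}
If $d=0$, then $\|p-p^*\|=W(p,p^*)$ and any element of $\Pi$ will do. Let $d>0$. Separating the convex set $A_x-A_y$ from the open ball of radius $d$ about the origin, we get $e^*\in S_{X^*}$ with $e^*\geq d$ on $A_x-A_y$. For $e=(\xi-\eta)/d$ it follows that $e^*(e)=1$. The vectors $x-\eta$ and $\xi-y$ lie in $A_x-A_y$ and have norm at most $d+W(p,p^*)$. Subtracting $de$ from them gives $x-\xi$ and $\eta-y$, which proves \eqref{eq:once}.

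(i) The weak limit $p^*$ satisfies \eqref{eq:adh}. Combine \eqref{eq:once} with Lemma \ref{lem:key}(b) and Lemma \ref{lem:classes}.

(ii) By \eqref{eq:W},
$$
W(p_0,p^*)\leq\|p_1-p_0\|+W(p_1,p^*)\leq\|p_1-p_0\|+kW(p_0,p^*).
$$
Hence $W(p_n,p^*)\leq k^nW(p_0,p^*)\leq k^n\|p_1-p_0\|/(1-k)$, and \eqref{eq:once} gives the first estimate. The second is the first one for the initial point $p_{n-1}$.

(iii) By (ii) and Lemma \ref{lem:moduli}, $p_n\to p^*$. The vectors $x_j-y_j$, $x_{j+1}-y_j$ and $x_j-y_{j+1}$ of $A_x-A_y$ have norm at most $d+U_j$. So $\|p_j-p_{j+1}\|\leq\theta(U_j)$ by Lemma \ref{lem:moduli}(a). Moreover $U_{j+1}\leq kU_j$ and $\theta(ks)\leq k^{1/q}\theta(s)$. We now sum over $j\geq n$, as in \cite{Z}.
\end{proof}

{\bf Remark.} The a priori estimate stated in \cite[Theorem 2]{DKRZ} reads
$$
\|y_n-\eta\|\leq(d+V)\left(\frac{V}{Cd}\right)^{1/q}\frac{k^{n/q}}{1-k^{1/q}},\qquad V=\max\{\|x_0-y_0\|,\|x_1-y_0\|\}-d.
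$$
Part (iii) implies this inequality with $U_0$ in place of $V$, and it remains meaningful for $d=0$. The replacement is necessary, because \eqref{eq:two} mixes the two distances $\|x_1-y_0\|$ and $\|x_0-y_1\|$.

To see this, give $\mathbb R^3$ the norm $\|(s,t,u)\|^2=s^2+t^2+u^2+\max\{s^2,(s+t)^2\}$. It is at most $\sqrt3$ times the Euclidean norm, and the parallelogram law for the first three terms gives $\delta(\varepsilon)\geq\varepsilon^2/24$. Let $Q=[0,1]^2$, $A_x=\{1\}\times Q$ and $A_y=\{0\}\times Q$, so that $d=\sqrt2$. On $D=\{((1,a),(0,a)):a\in Q\}$ let $T$ replace $a=(t,u)$ by $(0,\sqrt t/2)$. For two points of $D$ put $\tau=|t-t'|$. The left side of \eqref{eq:two} is at most $\sqrt{2+\tau/4}-\sqrt2\leq\tau/8$. One of the brackets on the right is at least $\sqrt{2+2\tau}-\sqrt2\geq\tau/2$. So the system is admissible with $\alpha=\beta=1/4$, and $\eta=0$. Start from $a=(t,\sqrt t/2)$ with small $t>0$. Then $V=\sqrt{2+t^2}-\sqrt2\leq t^2$, so the displayed bound is $O(t)$, whereas $\|y_1-\eta\|=\sqrt t/2$.

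\medskip

We turn to optimality. For $d\geq0$ and $r>0$, let $\mathcal E_n(d,r)$ be the worst case error after $n$ steps. It is the supremum of $\|p_n-p^*\|$ over all admissible systems in $X$ with ${\rm dist}(A_x,A_y)=d$, all their coupled fixed points $p^*$, and all $p_0$ with $\|p_1-p_0\|\leq r$.

\begin{theorem}\label{th:exact}
In every Banach space $X$, for all $\alpha,\beta\geq0$ with $0<k=\alpha+\beta<1$, all $d\geq0$, $r>0$ and $n\geq2$,
$$
\mathcal E_n(d,r)=\Omega_X\left(d,\frac{k^n\,r}{1-k}\right).
$$
Consequently $\mathcal E_n(1,1)\to0$ if and only if $X$ is uniformly convex, and $\mathcal E_n(1,1)=O(k^{n/q})$ if and only if its modulus of convexity is of power type $q$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:error}(ii). For the lower bound put $s_j=k^jr/(1-k)$. Take any $(e,e^*)\in\Pi$ and any $z$ with $e^*(z)\geq d$ and $\|z\|\leq d+s_n$. The half-spaces $A_x=\{e^*\geq d\}$ and $A_y=\{e^*\leq0\}$ are at distance $d$. Let $D=A_x\times A_y$. The non-negative functions $a(x)=e^*(x)-d$ on $A_x$ and $b(y)=-e^*(y)$ on $A_y$ satisfy $a(x)+b(y)\leq\|x-y\|-d$.

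Let $\gamma:[0,\infty)\to X$ be affine on $[0,s_n]$ and on $[s_n,s_{n-1}]$, with
$$
\gamma(0)=de,\qquad\gamma(s_n)=z,\qquad\gamma(t)=(d+t)e\ \mbox{ for }t\geq s_{n-1}.
$$
By convexity, $\gamma(t)\in A_x$ and $\|\gamma(t)\|\leq d+t$ for all $t$. Define
$$
F(x,y)=\gamma\big(\alpha a(x)+\beta b(y)\big),\qquad f(x,y)=-\big(\beta a(x)+\alpha b(y)\big)e.
$$
Then
$$
\|F(x,y)-f(u,v)\|-d\leq\alpha\big(a(x)+b(v)\big)+\beta\big(a(u)+b(y)\big)\leq\alpha(\|x-v\|-d)+\beta(\|u-y\|-d).
$$
So the system is admissible, and $p^*=(de,0)$ is a coupled fixed point. Start from $p_0=((d+s_0)e,-s_0e)$. By induction $p_j=((d+s_j)e,-s_je)$ for $j\leq n-1$, and $x_n=\gamma(s_n)=z$. Since $n\geq2$, we have $\|p_1-p_0\|=s_0-s_1=r$. Thus $\mathcal E_n(d,r)\geq\|z-de\|$, and we take the supremum over $z$ and $(e,e^*)$.

The last two statements follow from Lemma \ref{lem:moduli}(b), because $\Omega_X(1,\cdot)$ is monotone and $s_{n+1}=ks_n$.
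\end{proof}

The systems in this proof depend on $n$. One might still hope that in an E--space each individual system converges at some universal rate, with its own constant. The next theorem excludes this unless the space has an equivalent uniformly convex norm. The idea of passing from pointwise to uniform moduli by Baire's theorem is taken from \cite{DGZ}.

\begin{theorem}\label{th:slow}
Let $X$ be an E--space with no equivalent uniformly convex norm, and let $\varepsilon_n>0$, $\varepsilon_n\to0$. Then some admissible system in $X$ has an iterated sequence with $\limsup_{n\to\infty}\|p_n-p^*\|/\varepsilon_n=\infty$.
\end{theorem}

\begin{proof}
Suppose not. For each $e\in S_X$ fix $e^*$ with $(e,e^*)\in\Pi$, and write $\omega_e(s)=\omega_{e,e^*}(1,s)$. Put $t_n=(c/2)^{n+1}$. Choose $w_n$ with $e^*(w_n)\geq1$, $\|w_n\|\leq1+t_n$ and $\|w_n-e\|\geq\omega_e(t_n)/2$. In the notation of Lemma \ref{lem:model}, the points $z_n=w_n+t_ne$ satisfy $t_n\leq\ell(z_n)\leq2t_n$ and $\|z_n\|\leq1+2t_n$. Hence $z_n\in K$ and $\ell(z_{n+1})\leq c\,\ell(z_n)$.

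Put $Sz_n=z_{n+1}$, and $Sx=e$ elsewhere. The resulting system has $p^*=(e,-e)$, and its iterated sequence $p_n=(z_n,-z_n)$ satisfies $\|p_n-p^*\|\geq\omega_e(t_n)/2-t_n$. By our assumption, $S_X$ is therefore the union of the sets
$$
G_N=\{e\in S_X:\ \omega_e(t_n)\leq N(\varepsilon_n+t_n)\mbox{ for all }n\},\qquad N\in\mathbb N.
$$
By Baire's theorem there are $N$, $e_0\in S_X$ and $\sigma>0$ with $\{u\in S_X:\|u-e_0\|<\sigma\}\subseteq\overline{G_N}$. The function $\bar\omega(s)=\sup_{e\in G_N}\omega_e(s)$ tends to $0$ as $s\to0$. For $s>0$,
\begin{equation}\label{eq:cap}
u\in\overline{G_N}\quad\mbox{and}\quad\max_\pm\|u\pm v\|\leq1+s\quad\mbox{imply}\quad\|v\|\leq\bar\omega(2s).
\end{equation}
Indeed, take $e\in G_N$ within $s$ of $u$. Both points $e\pm v$ have norm at most $1+2s$, and $e^*\geq1$ at one of them.

Fix $s>0$ with $\bar\omega(2s)<\sigma/2$, and let $L=\{x:\max_\pm\|e_0\pm x\|\leq1+s\}$. This set is closed, convex and symmetric, and $sB_X\subseteq L\subseteq\bar\omega(2s)B_X$ by \eqref{eq:cap}. So it is the unit ball of an equivalent norm $|\cdot|$.

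Let $a_i,b_i\in L$ have midpoints $m_i$ with $|m_i|\to1$. Since $m_i/|m_i|$ lies on the boundary of $L$, we get $\mu_i=\max_\pm\|e_0\pm m_i\|\to1+s$. Changing the signs of both $a_i$ and $b_i$ where needed, we may assume $\mu_i=\|e_0+m_i\|$. The unit vector $u_i=(e_0+m_i)/\mu_i$ satisfies
$$
\|u_i-e_0\|\leq|1-\mu_i|+\|m_i\|\leq2\|m_i\|<\sigma,
$$
so $u_i\in\overline{G_N}$. For $v_i=(a_i-b_i)/(2\mu_i)$ we have $\|u_i\pm v_i\|\leq(1+s)/\mu_i\to1$. By \eqref{eq:cap}, $a_i-b_i\to0$. Thus $|\cdot|$ is uniformly convex, a contradiction.
\end{proof}

\section{Application of the Main Results in Oligopoly Markets}

In the model of \cite{DKRZ}, $A_x$ and $A_y$ are production sets, $F$ and $f$ are response functions, and a market equilibrium is a coupled fixed point.

\subsection{Two players whose production sets have an empty intersection}

Suppose that each firm produces at least two goods and that bundles are compared in the Euclidean norm. By \eqref{eq:hilbert} and Theorem \ref{th:exact}, the best possible guarantee for the distance to the equilibrium after $n\geq2$ periods, in terms of $\alpha$, $\beta$, $d$ and $\|p_1-p_0\|$, is
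$$
\sqrt{s_n^2+2ds_n},\qquad s_n=\frac{k^n}{1-k}\|p_1-p_0\|.
$$
For a single good it is $s_n$.

The last example of \cite{DKRZ} has $A_x=[0,1]$, $A_y=[2,3]$, $F(x,y)=\frac x2-\frac y4+1$ and $f(x,y)=-\frac x4+\frac y2+\frac54$, with $k=\frac34$ and $p^*=(1,2)$. For $p_0=(0.2,2.8)$ we get $p_1=(0.4,2.6)$ and $s_n=0.8\,(3/4)^n$. This is the true error, since $p_n=(1-s_n,2+s_n)$.

\begin{center}
\captionof{table}{Periods sufficient for accuracy $\varepsilon$ according to the a priori estimates, $p_0=(0.2,2.8)$}
\begin{tabular*}{0.9\textwidth}{@{\extracolsep{\fill}}lrrrrr}
\hline
$\varepsilon$&0.1&0.01&0.001&0.0001&0.00001\\
\hline
reported in \cite{DKRZ}&21&29&37&45&53\\
Theorem \ref{th:error}&8&16&24&32&40\\
\hline
\end{tabular*}
\end{center}

\subsection{Any number of players}

Theorem \ref{th:pair} needs no convexity of the metric, so it can be applied in a product with a weighted sum metric. This removes the restriction to two firms.

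\begin{assumption}\label{as:N}
Consider a market of $N$ firms with the following properties.
\begin{enumerate}[\normalfont (1)]
\item The production sets $A_1,\dots,A_N$ lie in a metric space $(X,\rho)$. The response functions form a map $T=(F_1,\dots,F_N)$ of a nonempty relatively closed set $D\subseteq A_1\times\dots\times A_N$ into itself.
\item $\Gamma$ is a set of ordered pairs $(i,j)$ in which every firm occurs, and $(A_i,A_j)$ has property CC for each $(i,j)\in\Gamma$.
\item Let $g(x,u)$ be the column vector with entries $\rho(x_i,u_j)-{\rm dist}(A_i,A_j)$, $(i,j)\in\Gamma$. There is a non-negative matrix $M$ of spectral radius less than $1$ such that $g(Tx,Tu)\leq Mg(x,u)$ coordinatewise for all $x,u\in D$.
\end{enumerate}
\end{assumption}

\begin{theorem}
Under Assumption \ref{as:N} there is a unique equilibrium $\xi=T\xi$. All iterated sequences converge to it, and $\rho(\xi_i,\xi_j)={\rm dist}(A_i,A_j)$ for $(i,j)\in\Gamma$.
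\end{theorem}

\begin{proof}
Choose $k<1$ greater than the spectral radius of $M$, and let $\mathbf 1$ be the row of ones. The row $\lambda=\mathbf 1\sum_{n\geq0}(M/k)^n$ is positive, and $\lambda M=k(\lambda-\mathbf 1)\leq k\lambda$. Give $X^\Gamma$ the sum metric with weights $\lambda_{ij}$, and put $A_x=\prod_{(i,j)\in\Gamma}A_i$ and $A_y=\prod_{(i,j)\in\Gamma}A_j$. Then $d=\sum\lambda_{ij}\,{\rm dist}(A_i,A_j)$. A cyclically Cauchy sequence is cyclically Cauchy in each coordinate, so $(A_x,A_y)$ has property CC.

The map $J(x)=\big((x_i)_{(i,j)\in\Gamma},(x_j)_{(i,j)\in\Gamma}\big)$ is a homeomorphism of $A_1\times\dots\times A_N$ onto a closed subset of $A_x\times A_y$. The inequality $\lambda g(Tx,Tu)\leq k\lambda g(x,u)$ says that $JTJ^{-1}$ is a contraction of type two on $J(D)$, with $\alpha=k$ and $\beta=0$. Theorem \ref{th:pair} completes the proof.
\end{proof}

By the proof of Theorem \ref{th:positive}(III), property CC is automatic for closed convex production sets in an E--space. The choice $N=2$, $\Gamma=\{(1,2),(2,1)\}$ contains the contractions of type two. The choice $\Gamma=\{(i,i):1\leq i\leq N\}$ gives the classical theorem on systems of contractions (see \cite{Ma}), which contains the contractions of type one of \cite{DKRZ}.

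\subsection{Conclusion}

Each conclusion of Theorem A corresponds to its own property of the space. Existence corresponds to reflexivity, uniqueness to strict convexity in addition, and norm convergence to the Kadec--Klee property on top of both. A uniform error bound corresponds to uniform convexity, and the uniform rate $k^{n/q}$ to power type $q$. In all cases the worst case error after $n\geq2$ steps is Banach's bound $k^nr/(1-k)$ composed with $\Omega_X(d,\cdot)$.

The necessity part of Theorem \ref{th:pair} uses domains $D$ that need not be convex. We have not determined the exact condition on a fixed pair of sets when only $D=A_x\times A_y$ is allowed.

\end{document}
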